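\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{The Minimum Distance of LDPC Codes of Fixed Column Weight over GF(q) up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The syndrome counting bound of \cite{F} places LDPC codes over $GF(q)$ with a fixed column weight below the Gilbert--Varshamov bound at high rates. It leaves open how far below they lie and how this depends on $q$. We answer both questions up to a logarithmic factor. For linear codes of rate at least $1-\xi$ and column weight at most $\ell\geq3$, the largest asymptotic relative distance is between $c\Delta$ and $C\Delta\log(2/\xi)$, where $\Delta=\min\{q\,\xi^{\ell/(\ell-2)},\,\xi^{(\ell-1)/(\ell-2)}\}$ and the constants depend on $\ell$ only. The upper bound holds for every Tanner graph and every choice of the coefficients. We obtain a similar result for generalized LDPC codes whose constituent codes have at most $m$ parity checks. There the gap is one logarithm for fixed $m$, and polylogarithmic in $1/\xi$ uniformly in $m$.
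\end{abstract}

\section{Introduction}

We ask how large the minimum distance of an LDPC code \cite{G,T} over $\F_q$ can be when the column weight $\ell$ is fixed and the rate $R=1-\xi$ is high.

Frolov \cite{F} extended the syndrome counting bound of \cite{BHL} to irregular and generalized codes over $\F_q$. For $\ell=3$ his bound falls under the Gilbert--Varshamov bound when $R>0.985$ ($q=2$), $R>0.994$ ($q=8$) and $R>0.997$ ($q=16$). For fixed $q$ it gives a relative distance $\delta=O(\xi^{\ell/(\ell-1)})$, and so does a shortening argument. Random regular codes \cite{G,FZ,YHC} only guarantee the order $\xi^{\ell/(\ell-2)}$. For $\ell=3$ these exponents are $3/2$ and $3$. The later bounds \cite{IS,SY} concern binary codes of bounded row weight and larger distances.

For $q=2$ the gap in the exponent is closed by the hypergraph Moore bound. It was conjectured by Feige \cite{Fe} (see also \cite{NV}), proved with extra logarithms of the length in \cite{GKM,HKM}, and proved without them in \cite{BKN,SH}. For larger fields the closest work known to us is \cite{KM}, on sparse linear systems. The first term of our function $\Psi$ (with $m=1$) appears there with extra factors $\log(qM)$, where $M$ is the number of checks. Such factors make a bound void at constant rate. Over very large fields the best distance on a given Tanner graph is decided by Hall's condition (see, e.g., \cite{HYH}). One then has to find small dense subhypergraphs. For graphs this problem was solved up to a polylogarithmic factor in \cite{JST}.

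Our results are these. First, we prove a finite-length upper bound for generalized LDPC codes over every finite field. Second, we show that regular codes meet it up to a logarithm when the redundancy $m$ of the constituent codes is fixed. Together the two bounds determine the rate--distance trade-off up to that factor. For example, the best relative distance of ordinary LDPC codes with $\ell=3$ satisfies
\[
c\min\{q\xi^3,\xi^2\}\leq\delta\leq C\min\{q\xi^3,\xi^2\}\log(2/\xi).
\]
So, up to the logarithm, the distance grows linearly with $q$ until $q$ reaches the order of the row weight, and a larger field brings nothing more. Third, we show that irregular degrees can gain at most the same logarithm.

The case $q=2$, $m=1$ of the upper bound is the hypergraph Moore bound and is not new, and the lower bound is a standard first moment computation. We do not remove the logarithm, and our constants are large.

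\section{Generalized LDPC codes}

Consider a Tanner graph with $N$ variable nodes and $M$ check nodes. Each check node carries a linear constituent code over $\F_q$ given by at most $m$ parity checks. The constituent codes may differ, and the degrees of the check nodes are arbitrary. The parity-check matrix $\bH$ then consists of $M$ blocks of $m$ rows, with zero rows allowed. We call $\bH$ an \emph{$(\ell,m)$-matrix} if every column is non-zero in at most $\ell$ blocks. Ordinary LDPC codes correspond to $m=1$. The minimum distance $d$ is the smallest number of linearly dependent columns of $\bH$.

Logarithms are binary. For $\ell\geq2$ and $K\geq1$ put
\begin{equation}\label{psi}
\Psi(K)=\min\left\{q^{m\ell/2-1}K^{\ell/2-1},\ K^{\ell-1-1/m}\right\}.
\end{equation}
The first term gives the minimum if $q^m\leq K$, and the second one if $q^m\geq K$. We will see that $\Psi(M/d)$ is, roughly, the largest possible value of $N/M$.

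We need three lemmas. The first is a Moore bound with integer coefficients and parts of unequal sizes. Its proof follows the strategy developed for the binary case: Kikuchi graphs \cite{WEM,GKM}, pairing of edges with a common vertex \cite{GKM,HKM}, and a polynomial argument in the spirit of \cite{BKN}. We need integer coefficients to reach fields of odd characteristic. The unequal sizes let us treat large codegrees by induction.

\begin{lemma}\label{moore}
For every $k\geq1$ there are constants $A_k,B_k$ with the following property. Let $r\geq1$ be an integer, let $K_1,\ldots,K_k\geq1$ and $\Pi=K_1\cdots K_k$. Let $V_1,\ldots,V_k$ be disjoint sets with $|V_i|\leq rK_i$. Let $E$ be a family of edges $e\in V_1\times\dots\times V_k$, repetitions allowed, and let $\chi_e$ be the indicator vector of $\{e_1,\ldots,e_k\}$. If
\[
|E|\geq A_k\, r\max\{\sqrt{\Pi},K_1,\ldots,K_k\},
\]
then some set of at most $B_k\,r\log(2\Pi)$ edges has vectors $\chi_e$ that are linearly dependent over $\Q$.
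\end{lemma}

\begin{IEEEproof}
We use induction on $k$, with non-decreasing constants. For $k=1$ take $A_1=B_1=2$, since two edges coincide. For $k\geq2$ put
\[
a=2^{k+1}A_{k-1},\quad A_k=100k\,16^ka^2,\quad Z=\frac{|E|}{A_kr}.
\]
Then $Z\geq\sqrt\Pi$ and $Z\geq K_i$ for all $i$. Write $K_I=\prod_{i\in I}K_i$.

\textbf{Merging.} For a set $I$ of at least two indices let
\[
\theta_I=a\max\{1,Z/K_I\}.
\]
Call an edge $I$-heavy if at least $\theta_I$ edges agree with it on $I$. The $I$-heavy edges have at most $|E|/\theta_I=rK'$ distinct restrictions to $I$, where $K'=(A_k/a)\min\{Z,K_I\}$.

Suppose that at least $|E|/2^{k+1}=A_{k-1}r(A_k/a)Z$ edges are $I$-heavy. Keep only these edges, and replace the parts $V_i$, $i\in I$, by a single part formed by their restrictions. The new family has fewer parts. The product of its parameters is at most $(A_k/a)\Pi$, and the maximum in the hypothesis is at most $(A_k/a)Z$. So the induction hypothesis gives a dependency of size at most $B_{k-1}r\log(2\Pi A_k/a)$. The old vectors are linear images of the new ones, and we are done if $B_k$ is large enough.

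Otherwise we delete all edges that are heavy for some $I$. At least $|E|/2$ edges remain, and each of them agrees on $I$ with fewer than $\theta_I$ edges.

\textbf{Bundles.} Let $j$ be the least index with $K_1\cdots K_j\geq\sqrt\Pi$. Put $I^-=\{1,\ldots,j-1\}$ and $I^+=\{j+1,\ldots,k\}$. Then $K_{I^-}$ and $K_{I^+}$ are at most $\sqrt\Pi\leq Z$. The numbers $\alpha_\pm=Z/(K_jK_{I^\pm})$ and their product are therefore at least $1/K_j$. Hence
\begin{equation}\label{alpha}
\min\{1,\alpha_-\}\min\{1,\alpha_+\}\geq1/K_j.
\end{equation}

Let $s=\lceil Z/K_j\rceil\leq2Z/K_j$. Split the edges through each vertex of $V_j$ into disjoint \emph{bundles} of $2s$ edges. At most $2s|V_j|\leq4rZ$ edges are left over. So the number of bundles is at least
\begin{equation}\label{bundles}
\frac{(A_k/2-4)rZ}{2s}\geq\frac{A_k\,rK_j}{10}.
\end{equation}
Divide each bundle $\Gamma$ into two halves $\Gamma^-,\Gamma^+$ of size $s$.

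\textbf{States.} Enlarge each $V_i$, $i\neq j$, to $\lceil rK_i\rceil$ elements. A \emph{state} $S=(S_i)_{i\neq j}$ is a choice of a multiset $S_i$ of size $r$ in each of these parts. Let $\Omega$ be the set of states. Then $|\Omega|\leq(6^k\Pi)^r$. Put $L=\lceil\log|\Omega|\rceil$ and choose $B_k$ so that $8L+12\leq B_kr\log(2\Pi)$. Assume, for a contradiction, that any $8L+12$ or fewer vectors $\chi_e$ are independent.

Let $S$ be uniform on $\Omega$. A given vertex of $V_i$ lies in $S_i$ with probability
\[
p_i=\frac{r}{|V_i|+r-1}\in\left[\frac1{2K_i},\frac1{K_i}\right].
\]
Two distinct vertices of $V_i$ lie in $S_i$ with probability at most $p_i^2$. For a bundle $\Gamma$, let $X_\pm$ be the number of edges $e\in\Gamma^\pm$ such that $e_i\in S_i$ for all $i\in I^\pm$. Then $\E X_\pm\geq2^{-k}\alpha_\pm$. Sorting the pairs of edges by the set $I\subseteq I^\pm$ on which they agree, we get
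\begin{align*}
\frac{\E X_\pm^2}{\E X_\pm}&\leq\frac{s}{K_{I^\pm}}+\sum_{\emptyset\neq I\subseteq I^\pm}\frac{\theta_{I\cup\{j\}}}{K_{I^\pm\setminus I}}\\
&\leq2^ka\max\{1,\alpha_\pm\}.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\Pr(X_\pm>0)\geq\frac{\min\{1,\alpha_\pm\}}{4^ka}.
\]
Call $\Gamma$ \emph{active} at $S$ if $X_->0$ and $X_+>0$. These two events are independent. By (\ref{alpha}) and (\ref{bundles}), the mean number of active bundles is at least $10kr$.

\textbf{Cells.} Let $\sigma(S)$ be the integer vector that equals minus the multiplicity on the parts with $i\in I^-$, plus the multiplicity on the parts with $i\in I^+$, and zero on $V_j$. Suppose that $e\in\Gamma^-$ is counted by $X_-$ and $f\in\Gamma^+$ is counted by $X_+$. Replace $e_i$ by $f_i$ in $S_i$ for $i\in I^-$, and $f_i$ by $e_i$ for $i\in I^+$. Since $e_j=f_j$, the new state $S'$ satisfies
\[
\sigma(S')=\sigma(S)+\chi_e-\chi_f .
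\]
By our assumption $\chi_e\neq\chi_f$, so $S'\neq S$. Joining all such pairs $S,S'$ gives a graph $G_\Gamma$ on $\Omega$.

An inclusion-minimal set of edges that covers the non-isolated vertices of $G_\Gamma$ is a disjoint union of stars. Call the vertex sets of these stars the \emph{cells} of $\Gamma$. Each cell has at least two states. For two states in one cell, the vectors $\sigma$ differ by a combination of at most four vectors $\chi_e$ with $e\in\Gamma$. Summing over the cells $Q$ of all bundles, we have
\[
\sum_Q(|Q|-1)\geq5kr|\Omega|.
\]

Delete, one at a time, any state that lies in fewer than $5kr$ cells containing another undeleted state. Each deletion lowers the sum, taken over the cells that are still non-empty, by less than $5kr$. So a non-empty set $\Omega'$ survives.

Fix $S^0\in\Omega'$. Let $W_t$ be the set of states that can be reached from $S^0$ inside $\Omega'$ in at most $t$ steps, each step staying in a cell. Since $|\Omega|\leq2^L$, there is $t\leq L$ with $|W_{t+1}|\leq2|W_t|$. Put $W=W_{t+1}$. Every state of $W_t$ lies in at least $5kr$ cells that meet $W$ in two or more states. With $(y)^+=\max\{y,0\}$, this gives
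\begin{equation}\label{many}
\sum_Q(|Q\cap W|-1)^+\geq\frac{5kr}{2}|W_t|\geq\frac{5kr}{4}|W|.
\end{equation}

\textbf{Interpolation.} For each $S\in W$ fix a vector $x(S)\in\Z^E$ of Hamming weight at most $4(L+1)$ such that
\[
\sigma(S)=\sigma(S^0)+\sum_ex_e(S)\chi_e .
\]
If $S,S'\in W$ lie in one cell of $\Gamma$, then $x(S)$ and $x(S')$ agree outside $\Gamma$. Otherwise we would have a dependency of size at most $8L+12$.

Write $S(u)$ for the multiplicity of a vertex $u$ in $S$. It is an affine function of $x(S)$. For $T\in W$, the product $\prod_u\binom{S(u)}{T(u)}$ equals $1$ if $S=T$ and $0$ otherwise, because all states have the same size. It is a polynomial in $x(S)$ of degree at most $kr$. Hence the space $\Q^W$ has a basis of $|W|$ monomials in $x(S)$, each of degree at most $kr$.

A monomial with no variable from $\Gamma$ is constant on $Q\cap W$ for every cell $Q$ of $\Gamma$. So at least $\sum_{Q}(|Q\cap W|-1)^+$ monomials of the basis contain a variable from $\Gamma$, where the sum is over the cells of $\Gamma$. Each monomial contains variables from at most $kr$ bundles. Therefore the left side of (\ref{many}) is at most $kr|W|$, a contradiction.
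\end{IEEEproof}

The next two lemmas serve for large fields.

\begin{lemma}\label{excess}
Let $s,\rho$ be positive integers. A graph with $v\leq2^\rho s$ vertices and at least $2v+2s$ edges has a subgraph with $v'\leq12s(2\rho+1)$ vertices and at least $v'+s$ edges.
\end{lemma}

\begin{IEEEproof}
Deleting a vertex of degree at most $2$ preserves the hypothesis, so we may assume that all degrees are at least $3$. Take a maximal set of roots at pairwise distances greater than $2\rho$, and a shortest-path forest grown from them. Its trees have depth at most $2\rho$, and each contains the ball of radius $\rho$ around its root.

In each tree reserve, if possible, one non-forest edge with both ends in that tree. A tree with no such edge has at least $2^\rho$ vertices, so there are at most $s$ such trees. The forest and the reserved edges number at most $v$. Hence we can choose $2s$ other edges.

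Take these $2s$ edges, the reserved edges of the trees they meet, and the paths from the ends of all these edges to their roots. There are at most $12s$ paths, so $v'\leq12s(2\rho+1)$. The forest edges and the reserved edges of this subgraph number at least $v'-s$. With the chosen edges we get at least $v'+s$.
\end{IEEEproof}

Lemma~\ref{dense} is a version of the theorem of \cite{JST} for an integer density. We need it with a prescribed surplus of edges and with a single logarithm.

\begin{lemma}\label{dense}
Let $m\geq1$ and $1\leq s\leq V$ be integers, and let $J=V/s$. A loopless multigraph with $V$ vertices and at least $100m^2VJ^{1-1/m}$ edges has a subgraph with $v'\leq100m^2s\log(2J)$ vertices and at least $mv'+s$ edges.
\end{lemma}

\begin{IEEEproof}
If $J\leq8^m$, there are at least $12m^2VJ$ edges. A random set of $\min\{2s,V\}$ vertices contains a given edge with probability at least $J^{-2}$. So some such set spans at least $12m^2s$ edges, which is enough. From now on $J>8^m$.

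Define the surplus of a pair of vertices joined by $w$ edges as $(w-2m)^+$. If the total surplus is at least $s$, then at most $s$ pairs give the required subgraph. Otherwise the underlying simple graph has at least $49mVJ^{1-1/m}$ edges, and we work in that graph.

Put $D=\lceil8J^{1-1/m}\rceil\leq V$ and go through the vertices in turn. If the current vertex has at least $(m-1)D$ edges left, it becomes an \emph{owner} and removes exactly that many edges, which it divides into $m-1$ groups of size $D$. Otherwise all its remaining edges are discarded. The set $E_0$ of edges left at the end joins owners only, and $|E_0|\geq8VJ^{1-1/m}$.

For each $i=1,\ldots,m-1$ draw two sequences of $s$ vertices, all draws being uniform and independent. Let $T$ be the set of drawn vertices, so $|T|\leq2(m-1)s$. One sequence meets a given set of $D$ vertices with probability
\[
\pi\geq1-\exp(-8J^{-1/m})\geq4J^{-1/m}.
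\]
Let $U$ be the set of owners such that, for every $i$, some edge of the $i$-th group leads to a vertex of one of the two $i$-th sequences. Put $\beta=\pi^{m-1}\geq4^{m-1}J^{1/m-1}$.

An owner is in $U$ with probability at most $2^{m-1}\beta$. Both ends of an edge of $E_0$ are in $U$ with probability at least $\beta^2$: use the first sequences for one end and the second sequences for the other. If $e(U)$ is the number of edges of $E_0$ inside $U$, then
\begin{align*}
\E\,[e(U)-2|U|]&\geq\beta V(8\cdot4^{m-1}-2^m)\\
&\geq4^m\beta V\geq4^{2m-1}s\geq4m^2s.
\end{align*}

Fix an outcome that reaches the mean. Apply Lemma~\ref{excess} with $2m^2s$ in place of $s$ and with $\rho=\lceil\log J\rceil$. We get a set $U'\subseteq U$ of at most $72m^2s\log(2J)$ vertices that spans at least $|U'|+2m^2s$ edges of $E_0$. Add the set $T$ and, for each vertex of $U'$, one edge into $T$ from each of its groups. All these edges are distinct. The subgraph has $v'\leq|U'|+2(m-1)s$ vertices and at least $m|U'|+2m^2s\geq mv'+s$ edges.
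\end{IEEEproof}

We can now prove the upper bound.

\begin{theorem}\label{upper}
For every $\ell\geq2$ there is a constant $C=C(\ell)\geq1$ with the following property. Let $\bH$ be an $(\ell,m)$-matrix over $\F_q$ with $M$ blocks and $N$ columns, and let $1\leq r\leq M$ be an integer. If
\[
N\geq Cm^3M\,\Psi(M/r),
\]
then
\[
d\leq Cm^4\,r\log(2M/r).
\]
\end{theorem}

\begin{IEEEproof}
Put $K=M/r$. We first build a matrix with $\ell$ layers of $2M$ blocks each. The $i$-th non-zero block of a column of $\bH$ goes to layer $i$, in its old position. If the column has no $i$-th non-zero block, we put a non-zero vector into block $M+1$ of layer $i$. Adding the layers and keeping the first $M$ blocks gives back $\bH$. So a dependency among the new columns is also a dependency in $\bH$. Each column $v$ is now non-zero in exactly one block $c_i(v)$ of layer $i$.

\textbf{Small fields,} $q^m\leq K$. Let $\gamma$ be a primitive element of $\F_q$. Fix a set $P$ of representatives of the one-dimensional subspaces of $\F_q^m$, so that $|P|\leq2q^{m-1}$. Write the non-zero block of column $v$ in layer $i$ as
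\[
\gamma^{a_i(v)}\pi_i(v),\qquad\pi_i(v)\in P,\quad0\leq a_i(v)<q-1.
\]
For each column $v$ and each integer $0\leq b<q$, form an edge $(v,b)$ whose $i$-th vertex is the triple
\[
\bigl(c_i(v),\ \pi_i(v),\ a_i(v)+b\bigr).
\]
The last sum is taken in $\Z$. There are $Nq$ edges, and each part has at most $8Mq^m$ vertices. So we may take $K_i=8Kq^m$ in Lemma~\ref{moore}. For large $C$ we have
\[
Nq\geq CMK^{\ell/2-1}q^{m\ell/2}\geq A_\ell\,r\,(8Kq^m)^{\ell/2}.
\]
The lemma gives a dependency with coprime integer coefficients $y_{v,b}$. Since $q^m\leq K$, its size is at most $4\ell B_\ell\,r\log(2K)$.

Put $f_v(z)=\sum_by_{v,b}z^b$. The dependency says that
\begin{equation}\label{poly}
\sum_{v:\ c_i(v)=c,\ \pi_i(v)=\pi}z^{a_i(v)}f_v(z)=0
\end{equation}
in $\Z[z]$ for all $i$, $c$ and $\pi$. Reduce the $f_v$ modulo the characteristic $p$ of $\F_q$. They are not all zero. Divide them by their greatest common divisor in $\F_p[z]$. The quotients still satisfy (\ref{poly}) and have no common root. So their values at $z=\gamma$ form a non-zero vector $x\in\F_q^N$. Setting $z=\gamma$ in (\ref{poly}), multiplying by $\pi$ and summing over $\pi$ shows that $x$ satisfies every block. Its weight is at most the size of the dependency.

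\textbf{Large fields,} $q^m>K$. In each of the layers $3,\ldots,\ell$ choose $r$ blocks at random, and keep the columns whose blocks in these layers are all chosen. For some choice we keep at least
\[
N(2K)^{2-\ell}\geq C2^{2-\ell}m^3MK^{1-1/m}
\]
columns. Regard them as the edges of a multigraph on the $4M$ blocks of the first two layers. Add isolated vertices to reach $V=4m\ell M$, and put $s=m\ell r$, so that $J=4K$.

For large $C$, Lemma~\ref{dense} gives a subgraph with $v'\leq100\ell m^3r\log(8K)$ vertices and at least $mv'+m\ell r$ edges. The corresponding columns vanish outside a set of $mv'+m(\ell-2)r$ rows. Hence $d\leq mv'+m(\ell-2)r+1$, as required.
\end{IEEEproof}

\begin{remark}
Replacing $\gamma^a$ by a cyclic shift by $a$ positions is a known way to construct quasi-cyclic codes \textup{\cite{LZT}}. It would not work here, because the dependency found might vanish at $z=\gamma$. We use non-cyclic shifts so that the common factor can be cancelled. This only doubles the number of vertices.
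\end{remark}

Next we show that regular codes come close to Theorem~\ref{upper}.

\begin{theorem}\label{lower}
For every $\ell\geq2$ there is a constant $c=c(\ell)\in(0,1)$ with the following property. Let $\ell$ divide $M$, let $N=n_0M/\ell$ for an integer $n_0\geq1$, and let $1\leq r\leq M$. If $N\leq cM\,\Psi(M/r)$, then some $(\ell,m)$-matrix over $\F_q$ with an $(\ell,n_0)$-regular Tanner graph has $d>r$.
\end{theorem}

\begin{IEEEproof}
We use Gallager's ensemble \cite{G}. There are $\ell$ layers of $M/\ell$ blocks. In each layer the columns are divided at random among the blocks, $n_0$ to a block. Each column gets a uniform non-zero vector of $\F_q^m$ in each of its blocks. All choices are independent.

Fix $t\leq r$, and put $n=N/M$ and $\kappa=M/t$. Suppose that a codeword of weight $t$ touches $u_i$ blocks of layer $i$, and let $u=\sum_iu_i$. A touched block contains at least two columns of the support, so $u_i\leq t/2$. We use the following estimates.
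\begin{itemize}
\item There are at most $(3n\kappa)^t$ supports and at most $2^{\ell t}$ vectors $(u_i)$.
\item The blocks of layer $i$ can be chosen in at most $M^{u_i}/u_i!\leq3^t\kappa^{u_i}$ ways. The support falls into them with probability at most $(\ell/\kappa)^t$.
\item Given the graph, a fixed vector satisfies a touched block with probability at most $1/(q^m-1)$, independently for different blocks. So some vector with the given support is a codeword with probability at most $2^{\ell t}\min\{1,q^{t-mu}\}$.
\end{itemize}
With $C_1=3(12\ell)^\ell$, a codeword of weight $t$ therefore exists with probability at most
\[
(C_1n\kappa^{1-\ell})^t\max_{0\leq u\leq\ell t/2}\kappa^u\min\{1,q^{t-mu}\}.
\]
The function of $u$ is non-decreasing up to $u=t/m$, and its logarithm is linear after that point. So the maximum is at $u=t/m$ or at $u=\ell t/2$, and the bound equals $(C_1n/\Psi(\kappa))^t$. Since $\Psi(\kappa)\geq\Psi(M/r)$, it is at most $3^{-t}$ for $c=1/(3C_1)$. The sum over $t\geq1$ is less than $1$.
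\end{IEEEproof}

We now pass to long codes. Let $\delta_q(\xi;\ell,m)$ be the supremum of all $\delta$ for which there are arbitrarily long codes with an $(\ell,m)$-matrix over $\F_q$, rate at least $1-\xi$ and distance at least $\delta N$. The rate here is the true rate, so dependent checks are allowed. For $\ell\geq3$ put
\[
\Delta_m=\min\left\{q^{\frac{m\ell-2}{\ell-2}}\,\xi^{\frac{\ell}{\ell-2}},\ \ \xi^{\frac{m\ell-1}{m\ell-m-1}}\right\}.
\]

\begin{theorem}\label{main}
For every $\ell\geq3$ there are positive constants $c',C'$, depending on $\ell$ only, such that for all $q$, all $m\geq1$ and all $0<\xi<1$
\[
c'\mu^{-3}\Delta_m\leq\delta_q(\xi;\ell,m)\leq C'\mu^{10}\Delta_m\log(2/\xi),
\]
where $\mu=\min\{m,\lceil\log(2/\xi)\rceil\}$.
\end{theorem}

\begin{IEEEproof}
Define $K_0\geq1$ by $\Psi(K_0)=1/\xi$. Then $\Delta_m=\xi/K_0$. Both exponents of $K$ in (\ref{psi}) are at least $1/2$. So $\Psi(yK)\geq\sqrt y\,\Psi(K)$ for $y\geq1$, and $K_0\leq\xi^{-2}$. We first prove both bounds with $m$ in place of $\mu$.

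For the \textbf{lower bound} take $n_0=\lceil m\ell/\xi\rceil$. The rate is then at least $1-\xi$, and $N/M\leq2m/\xi$. Put $K=(2m/c)^2K_0$, so that $c\Psi(K)\geq2m/\xi$. Theorem~\ref{lower} with $r=\lfloor M/K\rfloor$ gives $\delta_q\geq c^2\Delta_m/(8m^3)$.

For the \textbf{upper bound} keep a basis of the rows of $\bH$ and replace the other rows by zeros. At most $\xi N$ rows remain, so we may take $M=\lfloor\xi N\rfloor$. Put $K=K_0/(Cm^3)^2$. If $K\geq1$, then $Cm^3\Psi(K)\leq1/\xi\leq N/M$. Theorem~\ref{upper} with $r=\lceil M/K\rceil$ gives
\[
\delta_q\leq C^3m^{10}\Delta_m\log(2K_0)\leq2C^3m^{10}\Delta_m\log(2/\xi).
\]
If $K<1$, the Singleton bound gives $\delta_q\leq\xi\leq C^2m^6\Delta_m$.

It remains to treat $m>\mu=\lceil\log(2/\xi)\rceil$. The first term of $\Delta_\mu$ exceeds $1$, because $2^\mu\geq2/\xi$. The exponent in its second term is at most $\ell/(\ell-1)+1/\mu$, and $\xi^{1/\mu}\geq1/2$. Hence
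\[
\tfrac12\,\xi^{\ell/(\ell-1)}\leq\Delta_\mu\leq\Delta_m\leq\xi^{\ell/(\ell-1)}.
\]
The lower bound now follows from $\delta_q(\xi;\ell,m)\geq\delta_q(\xi;\ell,\mu)$.

For the upper bound we show by shortening that $\delta_q\leq2\xi^{\ell/(\ell-1)}$. For $\xi>1/2$ this follows from the Singleton bound. Otherwise select each block independently with probability $p=(2\xi)^{1/(\ell-1)}$. With probability tending to $1$, at most $(1+o(1))p\xi N$ non-zero rows are selected. The number of columns that vanish outside the selected blocks is at most $N$ and has mean at least $p^\ell N=2p\xi N$. So it is at least $\frac32p\xi N$ with probability at least $p\xi/2$. For large $N$ both events occur for some selection, and then $d\leq(1+o(1))p\xi N$.
\end{IEEEproof}

\section{Irregular LDPC codes}

Now let $m=1$ and let both degree distributions be arbitrary. We only bound the average column weight. In this section
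\[
\Delta=\Delta_1=\min\left\{q\,\xi^{\ell/(\ell-2)},\ \xi^{(\ell-1)/(\ell-2)}\right\}.
\]

\begin{theorem}\label{irregular}
Let $\bar\ell\geq3$ be real, $\ell=\lfloor\bar\ell\rfloor$ and $\eta=1-\bar\ell/(\ell+1)$. Consider a sequence of linear codes over $\F_q$ with lengths $N\to\infty$ and rates at least $1-\xi$, where $0<\xi<1$. If their parity-check matrices have at most $\bar\ell N$ non-zero entries, then
\[
\limsup\frac dN\leq C'\eta^{-2}\Delta\log(2/\xi),
\]
where $C'\geq1$ depends on $\ell$ only.
\end{theorem}

\begin{IEEEproof}
At least $\eta N$ columns have weight at most $\ell$. Shorten the code to $\lceil\eta N\rceil$ of these positions. The distance does not decrease, and the new rate is at least $1-\xi/\eta$.

If $\xi<\eta$, apply Theorem~\ref{main} to the shortened codes. Both exponents of $\xi$ in $\Delta$ are at most $3$, so replacing $\xi$ by $\xi/\eta$ multiplies $\Delta$ by at most $\eta^{-3}$. Returning to length $N$ gives a factor $\eta$. If $\xi\geq\eta$, use the Singleton bound and $\Delta\geq\xi^3\geq\eta^2\xi$.
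\end{IEEEproof}

\begin{remark}
In \textup{\cite{F}} the syndrome counting bound is compared for regular and irregular row degrees. Theorems~\ref{main} and~\ref{irregular} compare the codes themselves. For fixed $\bar\ell$, no choice of degrees, graph and coefficients exceeds the distance of the best regular codes of column weight $\lfloor\bar\ell\rfloor$ by more than a factor $O(\log(2/\xi))$.
\end{remark}

Finally we compare with the Gilbert--Varshamov distance $\delta_{GV}$, the smallest root of $h_q(\delta)=\xi$, where $h_q$ is the $q$-ary entropy function.

\begin{proposition}\label{gv}
Under the assumptions of Theorem~\ref{irregular},
\[
\limsup\frac{d}{N\delta_{GV}}\leq16\,C'\eta^{-2}\,\xi^{1/(\ell-2)}\log^2(2/\xi).
\]
The right side does not depend on $q$ and tends to zero as $\xi\to0$.
\end{proposition}

\begin{IEEEproof}
For every $q$ we have $h_q(\delta)\leq h_2(\delta)+\delta\leq\delta\log(6/\delta)$. Hence $\delta_{GV}\geq\xi/(16\log(2/\xi))$. It remains to use $\Delta\leq\xi^{(\ell-1)/(\ell-2)}$.
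\end{IEEEproof}

In the computations of \cite{F}, the interval of rates on which the bound is below $\delta_{GV}$ shrinks as $q$ grows. For the codes themselves, one interval serves all fields. This qualitative fact already follows from shortening. Proposition~\ref{gv} adds the power $1/(\ell-2)$, which by Theorem~\ref{main} cannot be increased in a bound valid for all $q$.

\section{Numerical results}

Our constants are too large to improve the tables of \cite{F} at the rates listed there, so we compare exponents. Fix $\ell\geq3$ and $m$, let $\xi\to0$, and let $q=\xi^{-\theta+o(1)}$ with $\theta\geq0$. By Theorem~\ref{main}, $\delta_q(\xi;\ell,m)=\xi^{g+o(1)}$, where
\[
g=\max\left\{\frac{\ell-\theta(m\ell-2)}{\ell-2},\ \frac{m\ell-1}{m\ell-m-1}\right\}.
\]
A larger exponent means a smaller distance. The Gilbert--Varshamov bound has exponent $1$. Table~\ref{tab} uses this notation:
\begin{itemize}
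\item $g_{S}=\ell/(\ell-1)$ is the exponent of the shortening bound;
\item $g_0$ is the true exponent for a fixed field;
\item $g_\infty$ is the true exponent for large fields;
\item $\theta^*=1/(m\ell-m-1)$ is the value of $\theta$ from which $g=g_\infty$.
\end{itemize}

\begin{table}[!h]
\caption{Exponents of the best relative distance}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$(\ell,m)$ & $g_S$ & $g_0$ & $g_\infty$ & $\theta^*$\\
\hline\hline
$(3,1)$ & $3/2$ & $3$ & $2$ & $1$\\ \hline
$(4,1)$ & $4/3$ & $2$ & $3/2$ & $1/2$\\ \hline
$(5,1)$ & $5/4$ & $5/3$ & $4/3$ & $1/3$\\ \hline
$(3,2)$ & $3/2$ & $3$ & $5/3$ & $1/3$\\ \hline
$(3,3)$ & $3/2$ & $3$ & $8/5$ & $1/5$\\ \hline
$(4,2)$ & $4/3$ & $2$ & $7/5$ & $1/5$\\ \hline
\end{tabular}
\end{table}

The exponent $g_S$ is not attained for any fixed $m$, whatever the field. Over a fixed field, a bounded number of extra checks in the constituent code does not change the exponent. By Theorem~\ref{main}, $\lceil\log(2/\xi)\rceil$ checks suffice to reach $g_S$ over every field.

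\section{Conclusion}

For every column weight $\ell\geq3$, every fixed constituent redundancy $m$ and every finite field, we found the best asymptotic relative distance of generalized LDPC codes up to a factor $O(\log(2/\xi))$. The implied constant does not depend on $q$. Random regular codes are optimal within this factor. Up to the same factor, the distance grows as a power of $q$ until $q$ is about $\xi^{-1/(m\ell-m-1)}$ and then stops growing.

The logarithm in Theorem~\ref{upper} cannot be dropped in general, as graphs of large girth show ($\ell=2$, $m=r=1$). We do not know whether it is needed in Theorem~\ref{main}, even for $q=2$.

\end{document}
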